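\documentclass[a4paper, 12pt]{article}
\usepackage{a4wide, amsmath, amssymb, amsthm, natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{State separation and the value of persuasion\\ under independent information leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sender fears an adversarial leak that cannot be tailored to her message: given the state, the leak is independent of the message, or depends on it only through bounded likelihood ratios. For finitely many states and a generic finite menu, we determine which states she can pool. To each pair of states in which the receiver would act differently, we attach a Mellin transform of the sender's payoff. A set of states is pooled by some worst-case optimal information structure if and only if the transform of every such pair in the set is positive on $[0,1]$. Adding a large sample from a generic noisy test makes any structure that obeys this rule worst-case optimal. When the leak fails with a small probability $\eps$, the sender's gain over full disclosure is either zero or $\eps^{1/\theta+o(1)}$, where $\theta$ is read from the signs and zeros of the same transforms. A prosecutor who faces independent leakage and a standard of proof $p$ gains $\eps^{1/(1-p)+o(1)}$.
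\end{abstract}

{\bf Keywords:} Bayesian persuasion; Robustness; Information leakage; Large samples

{\bf JEL classification:} D81, D82, D83

\newpage

\section{Introduction}

\subsection{Motivation}

In the Bayesian persuasion model of \cite{KG}, the sender is the receiver's only source of information. \cite{KYa} relax this assumption. Their sender associates with each information structure $\sigma$ a set $\mathcal{L}(\sigma)$ of more informative structures, and evaluates $\sigma$ by the worst of them. Two questions are basic to any use of this model. What must such a sender disclose, and how much can she still gain by persuasion?

When $\mathcal{L}(\sigma)$ contains every more informative structure, the first question is answered by the state separation theorem of \cite{DP}. A set of states may be pooled exactly when no belief supported on it is worse for the sender than full disclosure. The adversary behind this theorem reads the realized message and then designs a reply to it. Many outside sources cannot do so, as the following situations illustrate.
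\begin{enumerate}
\item A platform releases demand data to a developer. The developer has already commissioned a market study, whose design the platform does not know. The findings depend on demand, but not on the figures that the platform happens to release.
\item A prosecutor orders a forensic test while a journalist investigates the same case. The journalist may be hostile and may know which test was ordered, but works without seeing its result.
\end{enumerate}

In these situations the leak is independent of the message, conditional on the state. One leak then acts on all messages at once, so a loss after one message can be offset by a gain after another. Messages can no longer be examined one at a time. To our knowledge, no counterpart of the state separation theorem was known for this case. We prove one under a regularity condition that holds for generic finite menus, and we also determine the order of the sender's gain when the leak is very likely but not certain.

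\subsection{Model overview}

We use the framework of \cite{KYa}, with finitely many states. A parameter $\lambda\geq 1$ bounds the factor by which the sender's message can change the probability of any realization of the leak. Independent leakage is $\lambda=1$, and unrestricted leakage is $\lambda=\infty$. Our three theorems assume that $\lambda$ is finite and that payoffs are regular.

For this overview, take $\lambda=1$ and a generic finite menu. Consider states $i$ and $j$ in which an informed receiver would act differently. Let $g_{ij}(r)$ be the sender's gain, relative to full disclosure, from a signal that has weight $1$ in state $i$, weight $r$ in state $j$, and weight zero elsewhere. Define
\[
\Phi_{ij}(t)=t(1-t)\int_0^\infty g_{ij}(r)\,r^{-1-t}\,dr ,
\]
extended continuously to $t\in[0,1]$. These functions answer both questions.

First, a set of states is pooled by some worst-case optimal structure if and only if $\Phi_{ij}>0$ on $[0,1]$ for every such pair in the set (Theorem \ref{thm:sep}). Thus separation is decided pair by pair, which is false under unrestricted leakage.

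Second, the sender needs no delicate design. If a structure obeys the pairwise rule, it becomes worst-case optimal once she adds enough draws from a generic test that never rules out a state. This follows from an exact formula for the sender's gain per unit of Bayes error in large samples, at the least favorable prior (Theorem \ref{thm:sample}).

Third, suppose that the leak fails with probability $\eps$. Unless every $\Phi_{ij}$ is negative throughout $[0,1]$, the sender does strictly better than full disclosure for every $\eps>0$. Her gain is $\eps^{1/\theta+o(1)}$, where $\theta$ is determined by the signs of the $\Phi_{ij}$ at $1/2$ and their zeros nearest to $1/2$ (Theorem \ref{thm:value}).

\subsection{Related literature}

\cite{KYa} study leakage axiomatically, following \cite{Jak}; see also \cite{HOT}. We take their criterion as given and study its solutions. Leaks that fail with some probability extend their fact-checking example, which builds on \cite{EM}.

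The closest work is \cite{DP}. Besides solving the unrestricted case, they introduce the conditionally independent problem in their online supplement and obtain partial results, including sufficient conditions for separation. They also show that, under unrestricted leakage and a regularity condition, a sender who puts enough weight on the worst case chooses an exactly worst-case optimal structure. Theorem \ref{thm:value} shows that this conclusion fails under independence, already in the prosecutor example.

\cite{RC} study zero-sum competition among senders with conditionally independent experiments. They characterize the sets of states that the senders' \emph{combined} information can pool in equilibrium, using deviations to extreme signals, and they also consider repeated experiments. Our question is what \emph{one} sender can pool while keeping her guarantee. Extreme signals correspond to the endpoints of $[0,1]$, and Section \ref{sec:two} shows that the interior also matters. For $\lambda=1$, the optimality criterion in our Lemma \ref{lem:loss} is essentially contained in these two papers. Other models with ambiguity about the receiver's beliefs include \cite{HW} and \cite{Kos}.

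Theorem \ref{thm:sample} belongs to a family of results in which strict inequalities between transforms yield dominance after repetition or added noise \citep{Pol,PST,MPST,FFHT}. In particular, \cite{MPST} compare two repeated experiments across all decision problems. We fix a payoff, which may be nonconvex and discontinuous, and evaluate one repeated experiment across all priors. At a fixed prior, it is known that pairs of states govern the value of a large sample \citep{MS}. Our estimate must also cover priors that move with the sample size. Its proof uses the idea, familiar from \cite{CD}, that approximate translation invariance forces exponential limits.

\section{Model}

\subsection{Setting}

The state space $\Omega$ and the outcome set $X$ are finite. An \textit{act} is a map $f:\Omega\to\Delta(X)$, and we fix a finite \textit{menu} $A$ of acts. The sender and the receiver have mixture-linear utilities $v$ and $u$ and full-support priors $\nu$ and $\mu$, respectively.

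For $x,y\in\R^\Omega_+$, write $xy$ for the coordinatewise product and $|x|=\sum_\omega x_\omega$. Let $\one_\omega$ be the unit vector of state $\omega$. An \textit{information structure} $\sigma$ is a finite list of nonzero \textit{signals} $s\in[0,1]^\Omega$ with $\sum_{s\in\sigma}s_\omega=1$ for every $\omega$. Zero vectors are discarded whenever they arise. We say that $\sigma$ \textit{pools} $B\subseteq\Omega$ if one of its signals is positive at every state of $B$.

The structure $\sigma\otimes\tau$ has signals $ss'$, where $s\in\sigma$ and $s'\in\tau$. It describes conditionally independent draws from $\sigma$ and $\tau$, and $\tau^{\otimes n}$ describes $n$ draws from $\tau$. The structure $\eps\sigma\cup(1-\eps)\pi$ runs $\sigma$ with probability $\eps$ and $\pi$ otherwise, and tells the receiver which was run.

After a signal $s$, the receiver updates $\mu$ by Bayes' rule. Let $c^s(A)$ be his set of optimal acts. With ties broken against the sender, her payoff from $\pi$ is
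\[
W(\pi)=\sum_{s\in\pi}\underline v(s),\qquad
\underline v(s)=\min_{f\in c^s(A)}\sum_{\omega}v(f_\omega)s_\omega\nu_\omega .
\]
Full disclosure gives $W^{full}=\sum_\omega\underline v(\one_\omega)$. Extend $\underline v$ to $\R_+^\Omega$ by homogeneity of degree one, and define the \textit{gain function}
\[
G(x)=\underline v(x)-\sum_\omega x_\omega\underline v(\one_\omega).
\]
Then $G(\one_\omega)=0$ and $W(\pi)=W^{full}+\sum_{s\in\pi}G(s)$.

\subsection{Independent and weakly dependent leakage}

\begin{definition}
Let $1\leq\lambda<\infty$. A \textbf{$\lambda$-leak} for $\sigma$ is a family of distributions $\rho(\cdot\,|\,s,\omega)$ on a finite set such that
\[
\rho(\xi\,|\,s,\omega)\leq\lambda\,\rho(\xi\,|\,s',\omega)\quad\text{for all $\xi$, all $\omega$, and all }s,s'\in\sigma .
\]
It produces the structure with signals $(s_\omega\rho(\xi\,|\,s,\omega))_{\omega\in\Omega}$, indexed by $(s,\xi)$. Let $\mathcal L_\lambda(\sigma)$ be the set of structures produced in this way. For $\lambda=\infty$, the inequality is dropped.
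\end{definition}

The inequality has the form of a differential privacy guarantee \citep{DMNS} for the sender's message. It holds, for example, when the adversary observes the message only through a channel whose likelihood ratios are at most $\lambda$. The sender evaluates $\sigma$ by
\[
V_\lambda(\sigma)=\inf_{\pi\in\mathcal L_\lambda(\sigma)}W(\pi).
\]
Either side can reveal the state, so $\max_\sigma V_\lambda(\sigma)=W^{full}$. We call the maximizers \textit{$\lambda$-optimal}. They share the same guarantee, but some may do strictly better than full disclosure when the worst leak does not occur. In this notation, the theorem of \cite{DP} says that $\sigma$ is $\infty$-optimal if and only if $G(x)\geq0$ whenever $\sigma$ pools the support of $x$.

\begin{remark}
\cite{KYa} assume that nothing leaks when the sender chooses the null structure $o$. We do not, because an independent source operates even when she is silent. Under their convention, $o$ is an outside option, and our results describe the best of the remaining structures.
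\end{remark}

\subsection{Regular payoffs and their transforms}

For $I\subseteq\Omega$, write $x_{-I}=\sum_{j\notin I}x_j$.

\begin{definition}\label{def:reg}
A function $G:\R_+^\Omega\to\R$ is \textbf{regular} if it is homogeneous of degree one, lower semicontinuous, and bounded on $\{|x|=1\}$, and if there are a partition $\mathcal P$ of $\Omega$ and nonzero \textit{slopes} $\kappa_{Ij}$, for $I\in\mathcal P$ and $j\notin I$, with the following property. For every $\eta>0$ there is $\eta'>0$ such that, for all $I\in\mathcal P$,
\begin{equation}\label{eq:reg}
\Big|G(x)-\sum_{j\notin I}\kappa_{Ij}x_j\Big|\leq\eta\,x_{-I}\quad\text{whenever }x_{-I}\leq\eta'|x| .
\end{equation}
The members of $\mathcal P$ are \textit{blocks}. Two states in different blocks form a \textit{cross pair}.
\end{definition}

In particular, $G$ vanishes on vectors supported in one block. Say that the menu has \textit{no ties} if the receiver has a unique best act $f^\omega$ in each state $\omega$, and $v(f^i_j)\neq v(f^j_j)$ whenever $f^i\neq f^j$. This holds for generic payoffs, and it implies that $G$ is regular. Indeed, $G$ is lower semicontinuous because $s\mapsto c^s(A)$ has a closed graph. Group the states by $f^\omega$. The common act $f^I$ of a block $I$ is uniquely optimal at all beliefs close to $\Delta(I)$. There $G$ is linear, with slopes
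\begin{equation}\label{eq:slope}
\kappa_{Ij}=\nu_j\big[v(f^I_j)-v(f^j_j)\big].
\end{equation}

\begin{remark}
The theorems use the payoff only through Definition \ref{def:reg}. They therefore apply also to reduced-form payoffs $\underline v(s)=(\nu\cdot s)\underline V(\nu^s)$, where $\nu^s$ is the posterior. It suffices that $\underline V$ be bounded, lower semicontinuous, and differentiable at the vertices of $\Delta(\Omega)$, and that its derivative at each end of each edge differ from the slope of the chord. The blocks are then singletons.
\end{remark}

For finite $\lambda$, define
\[
G_\lambda(x)=\min_{y\in[1,\lambda]^\Omega}G(xy).
\]
Thus $G_1=G$ and $G_\lambda\leq G$.

\begin{definition}
The \textbf{transform} of a cross pair $i,j$ is
\[
\Phi_{ij}(t)=t(1-t)\int_0^\infty G_\lambda(\one_i+r\one_j)\,r^{-1-t}\,dr,\qquad 0<t<1,
\]
extended continuously to $[0,1]$. Two states are \textbf{compatible} if they lie in the same block, or if they form a cross pair with $\Phi_{ij}>0$ on $[0,1]$.
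\end{definition}

Lemma \ref{lem:basic} in the Appendix shows that the extension exists and is nonzero at $0$ and $1$. Since $\Phi_{ji}(t)=\Phi_{ij}(1-t)$, compatibility is symmetric. Changing a common prior only rescales the coordinates of $G$, which multiplies $\Phi_{ij}$ by a positive function and leaves its signs unchanged.

\section{Examples}

The following examples have a common uniform prior and menus with no ties. We compute their transforms and record what the theorems of Section \ref{sec:main} imply.

\subsection{A platform with two products}\label{sec:two}

A consumer buys one of two products or leaves. The state is the product that suits him. He gets $1$ from that product, $0$ from the other, and $3/4$ from leaving. The platform gets $0$ from a suitable purchase and $1$ from an unsuitable one, which leads to a replacement sale. It loses $\beta>0$ if he leaves.

Then $2G(\one_1+r\one_2)$ equals $r$ for $r<1/3$, equals $-\beta(1+r)$ on $[1/3,3]$, and equals $1$ for $r>3$. Unrestricted leakage forces full disclosure for every $\beta>0$. For $\lambda=1$,
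\[
2\Phi_{12}(t)=(1+\beta)\big[t3^{t-1}+(1-t)3^{-t}\big]-\beta\big[(1-t)3^t+t3^{1-t}\big].
\]
This expression equals $1$ at both endpoints and is strictly decreasing in $\beta$ for $0<t<1$. At $\beta=1/2$, it becomes $\frac12(2t-1)(3^t-3^{1-t})$, which is nonnegative and vanishes at $t=1/2$. Hence independent leakage forces full disclosure exactly when $\beta\geq1/2$. The threshold cannot be found from payoffs near certainty, which do not depend on $\beta$.

\subsection{A platform with three products}\label{sec:three}

Now let there be three products and three states, and let leaving give the consumer $2/5$. He never leaves when only two states are possible, so $\Phi_{ij}\equiv1/3$ for every pair and every finite $\lambda$. He does leave at the uniform belief, so no $\infty$-optimal structure pools all three states.

Nevertheless, for any finite $\lambda$ and $\beta$, a sufficiently large sample from a generic test is $\lambda$-optimal. Every signal of such a sample pools all three states.

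\subsection{The prosecutor}\label{sec:judge}

A defendant is guilty (state $1$) or innocent (state $2$). The judge convicts when the probability of guilt exceeds $p\in(0,1)$. The prosecutor gets $1$ from conviction and $0$ otherwise. Put $r_0=(1-p)/p$. Then $2G(\one_1+r\one_2)$ equals $r$ for $r<r_0$ and $-1$ otherwise. For $\lambda=1$,
\[
2\Phi_{12}(t)=r_0^{-t}\,\frac{t-p}{p}.
\]
The states are incompatible, so a leak that is certain to be available forces full disclosure.

Suppose instead that the leak fails with probability $\eps$. An unrestricted adversary can split each convicting signal $(s_1,s_2)$ into $(s_2/r_0,s_2)$ and a proof of guilt. The signal then contributes at most $\frac12[\eps s_2-(1-\eps)s_2/r_0]$, so the prosecutor gains nothing when $\eps\leq p$. Against an independent leak, Theorem \ref{thm:value} shows that she gains for every $\eps>0$, and that her gain is
\[
\eps^{1/(1-p)+o(1)}\qquad\text{as }\eps\to0 .
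\]
She spreads her convicting evidence over many levels of strength. An independent leak shifts every level by the same log-likelihood ratio, so it cannot bring each of them just to the point of acquittal.

\section{Characterization}\label{sec:main}

All proofs are in the Appendix.

\subsection{State separation}

We begin by reducing the adversary's problem to the choice of one vector. Define
\[
\delta(\sigma)=\sup_{x\in[0,1]^\Omega}\Big\{-\sum_{s\in\sigma}G_\lambda(sx)\Big\}\geq0 .
\]

\begin{lemma}\label{lem:loss}
Suppose that $G$ is regular and $\lambda<\infty$. Then
\[
\frac{\delta(\sigma)}{1+\lambda}\leq W^{full}-V_\lambda(\sigma)\leq|\Omega|\,\delta(\sigma).
\]
In particular, $\sigma$ is $\lambda$-optimal if and only if $\sum_{s\in\sigma}G_\lambda(sx)\geq0$ for all $x\in\R_+^\Omega$.
\end{lemma}

Next we describe the tests that the sender will repeat. Let $\tau$ have signals $\tau^1,\dots,\tau^J$, all with positive entries. Put $\Z^J_0=\{d\in\Z^J:\sum_ad_a=0\}$ and
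\[
b_{ij}(d)=\sum_{a=1}^J d_a\log(\tau^a_j/\tau^a_i),\qquad d\in\Z_0^J .
\]
This is the change in a sample's log-likelihood ratio when its signal counts change by $d$.

\begin{definition}
Such a structure $\tau$ is a \textbf{generic test} if (i) $b_{ij}(\Z_0^J)$ is dense in $\R$ for all distinct $i,j$, and (ii) the functions $b_{ij}$ and $b_{il}$ are linearly independent for all distinct $i,j,l$.
\end{definition}

For each $J\geq3$, Lebesgue-almost every structure with $J$ signals is a generic test, whatever the number of states. Indeed, in the coordinates $\log(\tau^a_\omega/\tau^J_\omega)$, the exceptions lie in countably many zero sets of nonzero polynomials.

\begin{theorem}\label{thm:sep}
Suppose that $G$ is regular and $\lambda<\infty$.
\begin{enumerate}
\item[(i)] A nonempty set of states is pooled by some $\lambda$-optimal structure if and only if its states are pairwise compatible.
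\item[(ii)] For every generic test $\tau$, there is $n_0$ such that, for all $n\geq n_0$ and all $\sigma$, the structure $\sigma\otimes\tau^{\otimes n}$ is $\lambda$-optimal if and only if $\sigma$ pools only compatible pairs.
\end{enumerate}
\end{theorem}

The structures $\sigma$ and $\sigma\otimes\tau^{\otimes n}$ pool the same sets. Thus, once a fixed background sample is supplied, optimality depends only on the supports of the signals, as it does in \cite{DP}. The sample cannot be omitted. In Section \ref{sec:two} with $\beta<1/2$, the null structure pools only a compatible pair and is not $1$-optimal.

\begin{corollary}\label{cor:gain}
Suppose that $G$ is regular and $\lambda<\infty$. There is a $\lambda$-optimal structure $\sigma$ with $W(\sigma)>W^{full}$ if and only if some cross pair is compatible.
\end{corollary}

\subsection{Large samples}

A large sample is close to full disclosure, so its payoff is close to $W^{full}$. Theorem \ref{thm:sep} needs the sign of the small difference, under all leaks at once. We find it by measuring that difference in units of Bayes error. Let
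\[
D(x)=\min_{I\in\mathcal P}x_{-I}.
\]
If $x$ is read as a prior, $\sum_{s\in\sigma}D(sx)$ is the least probability of guessing the wrong block after observing $\sigma$. For a set $B$ that contains a cross pair and a structure $\sigma$ that pools $B$, define
\[
R_B(\sigma)=\inf_x\frac{\sum_{s\in\sigma}G_\lambda(sx)}{\sum_{s\in\sigma}D(sx)},
\]
where $x\in\R_+^\Omega$ ranges over the vectors supported in $B$ with $D(x)>0$.

\begin{theorem}\label{thm:sample}
Suppose that $G$ is regular, $\lambda<\infty$, and $B$ contains a cross pair. For every generic test $\tau$,
\[
\lim_{n\to\infty}R_B(\tau^{\otimes n})=\sup_{\sigma\text{ pooling }B}R_B(\sigma)=\min_{\text{cross pairs }i,j\in B}\ \min_{t\in[0,1]}\Phi_{ij}(t).
\]
\end{theorem}

The limit is the same for all generic tests. The reason is that, whatever the prior, samples that leave three states in close contention account for a vanishing share of the errors. Where two states are in contention, the log-likelihood ratio $z$ is distributed in the limit as a mixture of the measures $e^{-tz}dz$. The number $\Phi_{ij}(t)$ is the gain per error under such a measure.

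\subsection{The value of persuasion}

Now let the leak fail with probability $\eps\in(0,1)$, so that
\[
\mathcal L(\sigma)=\{\eps\sigma\cup(1-\eps)\pi\mid\pi\in\mathcal L_\lambda(\sigma)\}.
\]
The sender's value in excess of full disclosure is
\[
U(\eps)=\sup_\sigma\big\{\eps W(\sigma)+(1-\eps)V_\lambda(\sigma)\big\}-W^{full}\geq0 .
\]
For a cross pair, let $\zeta_{ij}$ be the distance from $1/2$ to the nearest zero of $\Phi_{ij}$ in $[0,1]$, with $\zeta_{ij}=1/2$ if there is none. Define
\[
\theta_{ij}=\begin{cases}\frac12+\zeta_{ij}&\text{if }\Phi_{ij}(\frac12)\geq0,\\[2pt]\frac12-\zeta_{ij}&\text{if }\Phi_{ij}(\frac12)<0,\end{cases}
\qquad\theta=\max_{\text{cross pairs}}\theta_{ij},
\]
with $\theta=0$ if there is no cross pair. Thus $\theta_{ij}=1$ exactly when the pair is compatible, and $\theta_{ij}=0$ exactly when $\Phi_{ij}<0$ on $[0,1]$.

\begin{theorem}\label{thm:value}
Suppose that $G$ is regular and $\lambda<\infty$.
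\begin{enumerate}
\item[(i)] If $\theta=0$, then $U(\eps)=0$ for all sufficiently small $\eps$.
\item[(ii)] If $0<\theta<1$, then $U(\eps)>0$ for all $\eps\in(0,1)$, and
\[
\lim_{\eps\to0}\frac{\log U(\eps)}{\log\eps}=\frac1\theta .
\]
\item[(iii)] If $\theta=1$, then $U(\eps)/\eps$ is bounded above and bounded away from zero.
\end{enumerate}
\end{theorem}

For $\lambda=1$, the prosecutor has $\theta=1-p$. In Section \ref{sec:two}, the exponent $1/\theta$ equals $1$ for $\beta<1/2$, jumps to $2$ at $\beta=1/2$, and is finite and larger than $2$ for $\beta>1/2$.

\section{Discussion}

\subsection{Almost unrestricted leakage}

As $\lambda$ grows, the restrictions on pairs become those of unrestricted leakage. The additional restrictions on larger sets never appear.

\begin{corollary}\label{cor:large}
Suppose that $G$ is regular. For all sufficiently large finite $\lambda$, a nonempty set is pooled by some $\lambda$-optimal structure if and only if each of its pairs is pooled by some $\infty$-optimal structure.
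\end{corollary}

Hence the need to separate the three states in Section \ref{sec:three} disappears as soon as the adversary's view of the message has bounded likelihood ratios. This statement concerns which sets can be pooled. It does not assert that payoffs are discontinuous at $\lambda=\infty$.

\subsection{Irrelevant information}

\cite{KYb} show that a voter who fears unrestricted leakage may give her future self information that is irrelevant to her own objective. \cite{KYa} ask whether this occurs more generally. The endpoint values of the transform give an answer for every leakage correspondence that includes the independent leaks.

\begin{corollary}\label{cor:irr}
Suppose that the menu has no ties. Suppose also that, for every $\sigma$, the set $\mathcal L(\sigma)$ contains $\mathcal L_1(\sigma)$ and consists of structures Blackwell more informative than $\sigma$. Then revealing only the block is worst-case optimal. If $f^i\neq f^j$ and the sender ranks these two acts in the same way in states $i$ and $j$, then no worst-case optimal structure pools $\{i,j\}$.
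\end{corollary}

In particular, two states in which the sender has identical payoffs must be separated exactly when an informed receiver would act differently in them.

\subsection{The role of the assumptions}

Regularity cannot simply be dropped. The reduced-form gain $G(x)=-x_1x_2x_3/|x|^2$ allows each pair to be pooled, but not the triple.

Nor can the test be arbitrary. In Section \ref{sec:two}, take $\lambda=1$ and $\beta<1/2$. Let $\tau$ be a symmetric binary test whose odds of error $q<1$ satisfy $q/(1-q)<\beta$. For even $n$, the difference $W(\tau^{\otimes n})-W^{full}$ is a positive multiple of
\[
-\beta\binom{n}{n/2}+\sum_{\ell=1}^{n/2}\binom{n}{n/2+\ell}q^\ell<0 .
\]
So $\tau^{\otimes n}$ is not $1$-optimal, although the states are compatible.

We do not give an explicit bound on $n_0$, and we do not identify which $\lambda$-optimal structure maximizes $W$.

\section*{Appendix}

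\subsection*{Proof of Lemma \ref{lem:loss}}

Given a $\lambda$-leak, put $x^\xi_\omega=\min_{s}\rho(\xi\,|\,s,\omega)$. For each $s$, we have $\rho(\xi\,|\,s,\cdot)=x^\xi y$ for some $y\in[1,\lambda]^\Omega$. The total gain is therefore at least
\[
\sum_\xi\sum_sG_\lambda(sx^\xi)\geq-\delta(\sigma)\sum_\xi|x^\xi|\geq-|\Omega|\,\delta(\sigma).
\]

Conversely, take $x\in[0,1]^\Omega$ and let $y^s$ attain the minimum in $G_\lambda(sx)$. Consider the leak that sends a message $\xi_0$ with probability $x_\omega y^s_\omega/(1+\lambda)$ and otherwise reveals $\omega$. The likelihood ratio bound holds for $\xi_0$. It holds for the revealing messages because $1+\lambda-x_\omega\leq\lambda(1+\lambda-\lambda x_\omega)$. The total gain is $\sum_sG_\lambda(sx)/(1+\lambda)$, which gives the other inequality. The last assertion follows by homogeneity. \qed

\subsection*{Properties of the transform}

The function $D$ is continuous, monotone, and homogeneous, and $D(x)=x_{-I}$ when $x_{-I}\leq|x|/2$. Moreover,
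\begin{equation}\label{eq:D}
\max_{\text{cross pairs}}\min\{x_i,x_j\}\leq D(x)\leq\sum_{\text{cross pairs}}\min\{x_i,x_j\}.
\end{equation}
The first inequality holds because every block omits $i$ or $j$. For the second, use the block of a largest coordinate. Sums over cross pairs count each unordered pair once.

\begin{lemma}\label{lem:basic}
Suppose that $G$ is regular and $\lambda<\infty$.
\begin{enumerate}
\item[(i)] $G_\lambda$ is regular, with the same blocks and with slopes $\kappa^\lambda_{Ij}=\min\{\kappa_{Ij},\lambda\kappa_{Ij}\}$. There is $M>0$ such that $|G_\lambda|\leq MD$.
\item[(ii)] For a cross pair with $i\in I$ and $j\in I'$, the function $\Phi_{ij}$ is real analytic on $(0,1)$, with limits $\Phi_{ij}(0)=\kappa^\lambda_{I'i}$ and $\Phi_{ij}(1)=\kappa^\lambda_{Ij}$.
\item[(iii)] For every cross pair, every $\sigma$, and every $t\in(0,1)$,
\begin{equation}\label{eq:product}
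t(1-t)\int_0^\infty\sum_{s\in\sigma}G_\lambda(s_i\one_i+rs_j\one_j)\,r^{-1-t}dr=\Phi_{ij}(t)\sum_{s\in\sigma}s_i^{1-t}s_j^t .
\end{equation}
The same identity holds with $D$ in place of $G_\lambda$ and $1$ in place of $\Phi_{ij}(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Minimizing over the compact set $[1,\lambda]^\Omega$ preserves lower semicontinuity, homogeneity, and boundedness. For $y$ in this set, $(xy)_{-I}\leq\lambda x_{-I}$ and $|xy|\geq|x|$. Apply \eqref{eq:reg} to $xy$ and minimize its linear part over $y$ to obtain the slopes. The bound $|G_\lambda|\leq MD$ follows from \eqref{eq:reg} where $D(x)/|x|$ is small, and from boundedness elsewhere.

(ii) We have $D(\one_i+r\one_j)=\min\{1,r\}$. By (i), the integral defining $\Phi_{ij}$ converges locally uniformly on the complex strip $0<\operatorname{Re}t<1$, and so is analytic. For real $t$, it expresses $\Phi_{ij}(t)$ as the average of the bounded function $G_\lambda(\one_i+r\one_j)/\min\{1,r\}$ under the probability measure
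\[
t(1-t)\min\{1,r\}\,r^{-1-t}dr .
\]
This measure escapes to $\infty$ as $t\to0$ and to $0$ as $t\to1$. The function has the stated slopes as its limits there.

(iii) Signals with $s_is_j=0$ contribute zero. For the others, use homogeneity and substitute $r'=rs_j/s_i$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sep}}

Let $\sigma$ be $\lambda$-optimal and pool a cross pair $i,j$. By Lemma \ref{lem:loss}, the integrand in \eqref{eq:product} is nonnegative. The sum on the right is positive. If the integrand vanished almost everywhere, $\Phi_{ij}$ would vanish identically, contrary to its nonzero endpoint values. Hence $\Phi_{ij}>0$ on $(0,1)$. The endpoint values are then nonnegative and nonzero, so the pair is compatible. This proves necessity in (i) and (ii).

For sufficiency we use Theorem \ref{thm:sample}, which is proved independently below. Let $B$ be pairwise compatible. If $B$ contains a cross pair, then $R_B(\tau^{\otimes n})>0$ for large $n$. Also, $G_\lambda$ vanishes on vectors supported in one block. Since there are finitely many sets $B$, there is $n_0$ such that
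\[
\sum_{s'\in\tau^{\otimes n}}G_\lambda(s'x)\geq0
\]
for all $n\geq n_0$ and all $x$ with pairwise compatible support. If $\sigma$ pools only compatible pairs, then $sx$ has such a support for every $s\in\sigma$ and $x\in\R_+^\Omega$. Summing over $s$ and applying Lemma \ref{lem:loss} proves (ii). For (i), let $\sigma$ report that the state is in $B$ when it is, and reveal the state otherwise. \qed

\subsection*{Proof of Theorem \ref{thm:sample}}

Let $\gamma$ be the double minimum in the statement. Suppose that $\sigma$ pools $B$. On the vectors $x=\one_i+r\one_j$ of a cross pair in $B$, we have $\sum_sG_\lambda(sx)\geq R_B(\sigma)\sum_sD(sx)$. Lemma \ref{lem:basic}(iii) gives $\Phi_{ij}\geq R_B(\sigma)$. Thus $R_B(\sigma)\leq\gamma$.

It remains to show that $\liminf_nR_B(\tau^{\otimes n})\geq\gamma$. Restricting $G_\lambda$, $\mathcal P$, and $\tau$ to $B$, we may assume $B=\Omega$. Put $H=G_\lambda-\gamma D$. This function is homogeneous and lower semicontinuous, and $|H|\leq M'D$ for some $M'$. Its transforms $\Phi_{ij}-\gamma$ are nonnegative. By Lemma \ref{lem:basic}(ii), it satisfies \eqref{eq:reg} with nonnegative slopes.

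Take any sequence of sample sizes $n\to\infty$ and any vectors $x^n$ with $D(x^n)>0$. For each \textit{count} $k\in\Z_+^J$ with $\sum_ak_a=n$, define the vector
\[
y(k)=c_n\binom{n}{k_1,\dots,k_J}\,x^n\prod_a(\tau^a)^{k_a},
\]
where $c_n>0$ is chosen so that $\sum_kD(y(k))=1$. By homogeneity, it suffices to prove that, along a subsequence,
\begin{equation}\label{eq:goal}
\liminf_n\sum_kH(y(k))\geq0 .
\end{equation}
Call a sequence of sets of counts \textit{negligible} if the sum of $D(y(k))$ over them tends to zero. Such sets do not affect \eqref{eq:goal}. Let $\underline\tau>0$ be the smallest entry of $\tau$, and let $Q$ be the compact set of probability vectors $q\in\R^J$ with all $q_a\geq\underline\tau/(2J)$. Call $k$ \textit{central} if $k/n\in Q$.

\begin{lemma}\label{lem:central}
The counts that are not central are negligible. For each fixed $d\in\Z_0^J$, uniformly over central $k$,
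\begin{equation}\label{eq:shift}
y_\omega(k+d)=(1+o(1))\,e^{\phi_\omega(d,k/n)}y_\omega(k),\qquad\phi_\omega(d,q):=\sum_ad_a\log(\tau^a_\omega/q_a).
\end{equation}
\end{lemma}

\begin{proof}
Give the sample $(a_1,\dots,a_n)$ probability $c_nD(x^n\tau^{a_1}\cdots\tau^{a_n})$. Its count is $k$ with probability $D(y(k))$. Since $\underline\tau D(x)\leq D(x\tau^a)\leq D(x)$, each draw equals $a$ with conditional probability at least $\underline\tau/J$ given all other draws, and hence also given the preceding draws. So $k_a$ stochastically dominates a binomial variable with parameters $n$ and $\underline\tau/J$. The law of large numbers gives the first claim.

For central $k$ and large $n$, the vector $k+d$ is a count. The ratio of the two multinomial coefficients is $\prod_ak_a!/(k_a+d_a)!=(1+o(1))\prod_a(k_a/n)^{-d_a}$, because $\sum_ad_a=0$. This gives \eqref{eq:shift}.
\end{proof}

Note that $\phi_j(d,q)-\phi_i(d,q)=b_{ij}(d)$. When $y_i$ and $y_j$ are positive, adding $d$ to the count changes $\log(y_j/y_i)$ by exactly $b_{ij}(d)$.

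\begin{lemma}\label{lem:triple}
Fix $R\geq1$ and three distinct states that are not all in one block. Let $T$ be the set of central $k$ at which these three coordinates of $y(k)$ are all at least $|y(k)|/R$. Then $\sum_{k\in T}|y(k)|\to0$. In particular, $T$ is negligible.
\end{lemma}

\begin{proof}
Label the states $1,2,3$ so that $\{1,2\}$ and $\{2,3\}$ are both cross pairs. Since $b_{21}$ and $b_{23}$ are linearly independent, there is $d\in\Z_0^J$ with $b_{21}(d)>0>b_{23}(d)$. Thus $\phi_1(d,q)>\phi_2(d,q)>\phi_3(d,q)$ for all $q$.

For $k\in T$, let $d(k)=d$ if $\phi_2(d,k/n)\geq0$, and let $d(k)=-d$ otherwise. Then $\phi_\omega(d(k),k/n)\geq0$ for both states of a cross pair, namely $\{1,2\}$ in the first case and $\{2,3\}$ in the second. Fix a positive integer $L$. By \eqref{eq:shift} and \eqref{eq:D}, for large $n$,
\[
D\big(y(k+\ell d(k))\big)\geq\frac{|y(k)|}{2R}\qquad\text{for all }k\in T\text{ and }\ell=1,\dots,L .
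\]
On $T$ we have $|\log(y_1/y_2)|\leq\log R$. So each line $k'+\Z d$ contains at most $N_0=1+2\log R/b_{21}(d)$ points of $T$, and each count $k'$ equals $k+\ell d(k)$ for at most $N_0$ pairs $(k,\ell)$. Summing the displayed inequalities gives $\sum_{k\in T}|y(k)|\leq2RN_0/L$. Since $L$ is arbitrary, the claim follows.
\end{proof}

Choose an order $(i,j)$ for each cross pair. Let $S_{ij}$ be the set of central $k$ at which $y_i$ and $y_j$ are positive and strictly larger than every other coordinate. These sets are disjoint. On $S_{ij}$, put $z(k)=\log(y_j(k)/y_i(k))$, and let $S^K_{ij}$ be the subset where $|z(k)|\leq K$.

Let $m^n_{ij}$ be the measure on $\R\times Q$ that puts mass $y_i(k)$ at $(z(k),k/n)$ for each $k\in S_{ij}$. By \eqref{eq:D}, $\int\min\{1,e^z\}\,dm^n_{ij}\leq1$. These measures are thus uniformly bounded on compact sets. Pass to a subsequence along which each $m^n_{ij}$ converges vaguely to a measure $m_{ij}$. The limit satisfies the same integral bound.

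\begin{lemma}\label{lem:exp}
There are a finite measure $\bar m_{ij}$ on $Q$ and numbers $t(q)\in(0,1)$ such that
\[
m_{ij}(dz,dq)=t(q)(1-t(q))\,e^{-t(q)z}\,dz\;\bar m_{ij}(dq).
\]
\end{lemma}

\begin{proof}
We first show that, for fixed $d\in\Z_0^J$ and $K$,
\begin{equation}\label{eq:boundary}
\sum_{k\in S^K_{ij},\ k+d\notin S_{ij}}y_i(k)\to0 .
\end{equation}
On $S^K_{ij}$, both $y_i(k)$ and $y_j(k)$ are at least $e^{-K}|y(k)|/|\Omega|$. By \eqref{eq:shift}, adding $d$ multiplies each coordinate by a factor bounded away from zero and infinity. In particular, $y_i(k)$ is at most a constant times $D(y(k+d))$. Lemma \ref{lem:central} therefore handles the terms for which $k+d$ is not central. For the other terms, some third coordinate of $y(k+d)$ is at least $\min\{y_i(k+d),y_j(k+d)\}$. That coordinate of $y(k)$ is then at least a fixed fraction of $|y(k)|$, and Lemma \ref{lem:triple} applies. This proves \eqref{eq:boundary}.

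Let $\chi$ be continuous with compact support in $\R\times Q$. In the sum $\int\chi\,dm^n_{ij}$, replace the index $k$ by $k+d$. Apply \eqref{eq:boundary} to $d$ and $-d$ to discard the unmatched terms. Then \eqref{eq:shift} and the uniform continuity of $\chi$ give, in the limit,
\begin{equation}\label{eq:invariance}
\int\chi(z,q)\,dm_{ij}=\int\chi(z+b_{ij}(d),q)\,e^{\phi_i(d,q)}\,dm_{ij}.
\end{equation}

Let $\bar m_{ij}$ be the marginal on $Q$ of the finite measure $\min\{1,e^z\}\,m_{ij}$. Disintegrate $m_{ij}=m_q(dz)\,\bar m_{ij}(dq)$, with $\int\min\{1,e^z\}\,dm_q=1$. Apply \eqref{eq:invariance} to products of a function of $q$ and a function of $z$ from a countable determining family. Since $\Z_0^J$ is countable, the following holds for $\bar m_{ij}$-almost every $q$: every translate of $m_q$ by an element of $b_{ij}(\Z_0^J)$ is a multiple of $m_q$.

Fix such a $q$. Choose $\chi_0\in C_c(\R)$ with $\int\chi_0\,dm_q=1$, and put $\Lambda(b)=\int\chi_0(z+b)\,dm_q$. Then
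\[
\int\chi(z+b)\,dm_q=\Lambda(b)\int\chi\,dm_q\qquad\text{for all }\chi\in C_c(\R)
\]
holds for a dense set of $b$, and by continuity for all $b$. So $\Lambda$ is continuous, $\Lambda(0)=1$, and $\Lambda(b+b')=\Lambda(b)\Lambda(b')$. Hence $\Lambda(b)=e^{tb}$ for some real $t$. The measure $e^{tz}m_q(dz)$ is then translation invariant, so it is a multiple of Lebesgue measure. The normalization of $m_q$ forces $0<t<1$, and makes the multiple equal to $t(1-t)$.
\end{proof}

We now prove \eqref{eq:goal}. Fix a large $K$, and consider a central count $k$ that lies in none of the sets $S^K_{ij}$. Let $i$ index a largest coordinate of $y=y(k)$, let $I$ be its block, and let $j$ index a largest coordinate outside $I$. If $y_j\geq e^{-K}y_i$, then some third coordinate is at least $y_j$. These counts are negligible by Lemma \ref{lem:triple}. Otherwise $y_{-I}\leq|\Omega|e^{-K}|y|$. Since $H$ has nonnegative slopes, \eqref{eq:reg} gives $H(y)\geq-\eta_KD(y)$, where $\eta_K\to0$ as $K\to\infty$. Therefore
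\begin{equation}\label{eq:split}
\sum_kH(y(k))\geq-\eta_K-o(1)+\sum_{\text{cross pairs}}\ \sum_{k\in S^K_{ij}}H(y(k)).
\end{equation}

Write $H_{ij}(z)=H(\one_i+e^z\one_j)$, and let $\chi$ be continuous with $\chi<H_{ij}$ on $[-K,K]$. By lower semicontinuity and compactness, there is $\eta>0$ such that $H(\one_i+e^z\one_j+x)\geq\chi(z)$ for all $|z|\leq K$ and all $x\in\R_+^\Omega$ with $|x|\leq\eta$. Thus $H(y(k))\geq y_i(k)\chi(z(k))$ on $S^K_{ij}$, except where the other coordinates sum to more than $\eta y_i(k)$. By Lemma \ref{lem:triple}, the sum of $|y(k)|$ over these exceptions tends to zero. By Lemma \ref{lem:exp}, $m_{ij}$ puts no mass on $\{|z|=K\}$. Hence
\[
\liminf_n\sum_{k\in S^K_{ij}}H(y(k))\geq\int_{|z|\leq K}\chi\,dm_{ij}.
\]
On $[-K,K]$, the bounded lower semicontinuous function $H_{ij}$ is an increasing limit of such functions $\chi$. So we may replace $\chi$ by $H_{ij}$. Substitute into \eqref{eq:split} and let $K\to\infty$. Since $|H_{ij}(z)|\leq M'\min\{1,e^z\}$, dominated convergence and Lemma \ref{lem:exp} give
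\[
\liminf_n\sum_kH(y(k))\geq\sum_{\text{cross pairs}}\int H_{ij}\,dm_{ij}=\sum_{\text{cross pairs}}\int_Q\big[\Phi_{ij}(t(q))-\gamma\big]\,\bar m_{ij}(dq)\geq0 .
\]
This is \eqref{eq:goal}. \qed

\subsection*{Proof of Theorem \ref{thm:value}}

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $\sigma$, $\eps$, or the parameter $Z$ of Lemma \ref{lem:lower}. The first lemma supplies a kernel that the adversary uses where a transform is negative, and that the sender uses where it is positive.

\begin{lemma}\label{lem:kernel}
Let $a\geq0$. Suppose that $\int|f(y)|(1+y^2)e^{a|y|}dy<\infty$ and that $\int f(y)e^{by}dy>0$ for all $b\in[-a,a]$. Then there is a continuous function $\psi$ such that, for all $w\in\R$,
\[
e^{-a|w|}\leq\psi(w)\leq Ce^{-a|w|}\quad\text{and}\quad\int f(z+w)\psi(z)\,dz\geq c\,\psi(w).
\]
\end{lemma}

\begin{proof}
Let $\psi=e^\ell$, where $\ell(z)=a(N-\sqrt{N^2+z^2})$. This function is even and satisfies the first two bounds with $C=e^{aN}$. Also $|\ell'|\leq a$ and $|\ell''|\leq a/N$. With $b=\ell'(-w)$, Taylor's theorem gives
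\[
\Big|\frac{\psi(y-w)}{\psi(w)}-e^{by}\Big|\leq\frac{ay^2}{2N}\,e^{a|y|}.
\]
So $\int f(y)\psi(y-w)dy/\psi(w)$ differs from $\int f(y)e^{by}dy$ by $O(1/N)$, uniformly in $w$. The latter integral has a positive minimum on $[-a,a]$. Take $N$ large.
\end{proof}

Fix a cross pair $i,j$, write $\zeta=\zeta_{ij}$, and define
\[
h(z)=G_\lambda(e^{-z/2}\one_i+e^{z/2}\one_j).
\]
This function is lower semicontinuous, and $|h(z)|\leq Me^{-|z|/2}$. For $|a|<1/2$,
\[
\hat h(a):=\int h(z)e^{-az}dz=\frac{\Phi_{ij}(\frac12+a)}{\frac14-a^2}.
\]
By Lemma \ref{lem:basic}(ii), $\hat h$ is analytic and not identically zero, so its zeros are isolated.

Given $\sigma$, let $m$ be the measure that puts mass $\sqrt{s_is_j}$ at $\log(s_j/s_i)$ for each signal with $s_is_j>0$. Then $\int e^{\pm z/2}dm\leq1$. Define
\[
O_{ij}(\sigma)=\sum_{s\in\sigma}\min\{s_i,s_j\}=\int e^{-|z|/2}dm,\qquad F(w)=\int h(z+w)\,m(dz).
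\]
Note that $F(w)=\sum_sG_\lambda(sx)$ for $x=e^{-w/2}\one_i+e^{w/2}\one_j$. Writing $\delta=\delta(\sigma)$, we obtain
\begin{equation}\label{eq:F}
F(w)\geq-\delta e^{|w|/2},\qquad|F(w)|\leq Me^{-|w|/2}.
\end{equation}
The second bound follows from $|h(z+w)|\leq Me^{\pm(z+w)/2}$. Let $F^-=\max\{-F,0\}$. Integrating the smaller of the two bounds gives
\begin{equation}\label{eq:neg}
\int F^-(w)e^{a|w|}dw\leq\frac{2M^{1/2+a}}{\frac14-a^2}\,\delta^{1/2-a},\qquad|a|<\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:upper}
If $0<\alpha<1-\theta_{ij}$, then $O_{ij}(\sigma)\leq C\delta(\sigma)^\alpha$ for all $\sigma$. If $\theta_{ij}=0$, this also holds for $\alpha=1$.
\end{lemma}

\begin{proof}
Since $O_{ij}\leq1$, a bound with one exponent implies the bound with every smaller positive exponent. There are three cases.

\textit{Case 1: $\theta_{ij}=0$.} Choose $0<\eta<-\max\Phi_{ij}$ and put $\tilde h(z)=h(z)+\eta e^{-|z|/2}$. By Lemma \ref{lem:basic}, $e^{|z|/2}\tilde h(z)$ has negative limits at $\pm\infty$. For large $K$, the integral $\int_{-K}^K\tilde h(z)e^{-az}dz$ therefore decreases in $K$. Its limit is $[\Phi_{ij}(\frac12+a)+\eta]/(\frac14-a^2)<0$ if $|a|<1/2$, and $-\infty$ otherwise. By compactness, there is $K$ such that $\tilde h<0$ outside $[-K,K]$ and the integral is negative for all $a\in[-1,1]$.

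Apply Lemma \ref{lem:kernel} with $a=1$ to the function equal to $-\tilde h$ on $[-K,K]$ and zero elsewhere. Then $\int\tilde h(z+w)\psi(w)dw\leq0$ for all $z$, so
\[
\int h(z+w)\psi(w)\,dw\leq-\eta\int e^{-|z+w|/2}\psi(w)\,dw\leq-ce^{-|z|/2}.
\]
Integrating against $m$ and using \eqref{eq:F}, we get $cO_{ij}\leq-\int F\psi\leq\delta\int e^{|w|/2}\psi(w)dw\leq C\delta$.

\textit{Case 2: $0<\theta_{ij}<1/2$.} Here $1-\theta_{ij}=\frac12+\zeta$, and $\hat h<0$ on $[-a,a]$ for every $0\leq a<\zeta$. Apply Lemma \ref{lem:kernel} to $-h$. Since $\psi(z)\geq e^{-|z|/2}$, \eqref{eq:neg} gives
\[
cO_{ij}\leq c\int\psi\,dm\leq-\int F\psi\leq C\int F^-(w)e^{-a|w|}dw\leq C\delta^{1/2+a}.
\]
Take $a$ close to $\zeta$.

\textit{Case 3: $1/2\leq\theta_{ij}<1$.} Here $1-\theta_{ij}=\frac12-\zeta$, and $\hat h(a_0)=0$ for some $a_0$ with $|a_0|=\zeta<1/2$. For $|a|<1/2$,
\begin{equation}\label{eq:laplace}
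\int F(w)e^{-aw}dw=\hat h(a)\int e^{az}dm .
\end{equation}
This vanishes at $a_0$. By \eqref{eq:neg},
\[
\int|F|e^{-a_0w}dw=2\int F^-e^{-a_0w}dw\leq C\delta^{1/2-\zeta}.
\]
Fix $a_2\in(-\frac12,\frac12)$ different from $a_0$. For all small $\eta>0$, the point $a_1=(1-\eta)a_0+\eta a_2$ has $\hat h(a_1)\neq0$. By \eqref{eq:F}, $\int|F|e^{-a_2w}dw\leq C$. Since $e^{a_1z}\geq e^{-|z|/2}$, \eqref{eq:laplace} and H\"older's inequality give
\[
|\hat h(a_1)|\,O_{ij}\leq\int|F|e^{-a_1w}dw\leq C\delta^{(1-\eta)(1/2-\zeta)}.
\]
Take $\eta$ small.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that $0<\theta_{ij}<1$ and $1-\theta_{ij}<\alpha<1$. For every sufficiently large $Z$, there is an information structure $\sigma$ such that
\[
\delta(\sigma)\leq Ce^{-Z}\quad\text{and}\quad W(\sigma)-W^{full}\geq ce^{-\alpha Z}.
\]
\end{lemma}

\begin{proof}
We first find $a\in(-\frac12,\frac12)$ and $\eta\geq0$ with $\frac12+a+\eta\leq\alpha$, and for each $Z>0$ a continuous function $p$, such that
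\begin{gather}
|p(z)|\leq Ce^{a|z|}\ \text{ on }\R,\qquad p\geq0\ \text{ on }[-Z,Z],\label{eq:p1}\\
\int h(z+w)p(z)dz\geq0\ \text{ for all }w,\qquad\int h(z)p(z)dz\geq ce^{-\eta Z}.\label{eq:p2}
\end{gather}
If $\theta_{ij}>1/2$, then $\hat h>0$ on $(-\zeta,\zeta)$ and $\alpha>\frac12-\zeta$. Choose $a\in(-\zeta,0]$ with $\frac12+a\leq\alpha$, and set $\eta=0$. Let $p$ be the function given by Lemma \ref{lem:kernel} for $h$ and $|a|$.

If $\theta_{ij}\leq1/2$, then $\alpha>\frac12+\zeta$, and $\hat h(a_0)=0$ for some $a_0$ with $|a_0|=\zeta$. Choose $\eta>0$ with $\frac12+\zeta+2\eta\leq\alpha$, and set $a=\zeta+\eta$. Take $a_1$ with $|a_1-a_0|\leq\eta$ and $\hat h(a_1)\neq0$. Put
\[
p(z)=e^{-a_0z}+\operatorname{sgn}\big(\hat h(a_1)\big)\,e^{-\eta Z}e^{-a_1z}.
\]
Then \eqref{eq:p1} holds, and $\int h(z+w)p(z)dz=e^{-\eta Z}|\hat h(a_1)|e^{a_1w}$ gives \eqref{eq:p2}.

Next we truncate. Let $m_0$ have density $c_0e^{-(1/2+a)Z}p(z)$ on $[-Z,Z]$ and zero elsewhere. By \eqref{eq:p1}, we can fix $c_0>0$, independently of $Z$, so that $\int e^{|z|/2}dm_0\leq1/2$. Since $|h(z+w)|\leq Me^{|w|/2}e^{-|z|/2}$, the omitted tails satisfy
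\[
c_0e^{-(1/2+a)Z}\int_{|z|>Z}|h(z+w)p(z)|\,dz\leq Ce^{-Z}e^{|w|/2}.
\]
So, by \eqref{eq:p2}, the function $F_0(w)=\int h(z+w)\,m_0(dz)$ satisfies
\begin{equation}\label{eq:F0}
F_0(w)\geq-Ce^{-Z}e^{|w|/2},\qquad F_0(0)\geq ce^{-\alpha Z}-Ce^{-Z}.
\end{equation}

Finally we pass to finitely many signals. For fixed $Z$, take finitely supported measures $m_N$ on $[-Z,Z]$ that converge weakly to $m_0$, and let $F_N(w)=\int h(z+w)\,m_N(dz)$. We claim that
\[
\liminf_N\ \inf_w\,[F_N(w)-F_0(w)]\geq0 .
\]
It is enough to check this along sequences $w_N$ that diverge or converge. If $|w_N|\to\infty$, both terms tend to zero. If $w_N\to w$, the translates of $m_N$ by $w_N$ converge weakly to the translate of $m_0$ by $w$. Since $h$ is bounded and lower semicontinuous, $\liminf F_N(w_N)\geq F_0(w)$. Also $F_0(w_N)\to F_0(w)$, because $m_0$ has an integrable density. This proves the claim.

Choose $N$ with $F_N\geq F_0-e^{-Z}$ and $\int e^{|z|/2}dm_N\leq1$. Then $F_N$ also satisfies \eqref{eq:F0}, with a larger $C$. For each atom $z$ of $m_N$, form the signal $m_N(\{z\})(e^{-z/2}\one_i+e^{z/2}\one_j)$. These signals have total probability at most one in each state. Complete them to an information structure $\sigma$ with signals that reveal the state. For $x\in[0,1]^\Omega$, the sum $\sum_sG_\lambda(sx)$ is zero if $x_ix_j=0$, and otherwise equals
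\[
\sqrt{x_ix_j}\,F_N\big(\log(x_j/x_i)\big)\geq-Ce^{-Z}\max\{x_i,x_j\}.
\]
So $\delta(\sigma)\leq Ce^{-Z}$. Since $G\geq G_\lambda$ and $\alpha<1$, we also have $W(\sigma)-W^{full}\geq F_N(0)\geq ce^{-\alpha Z}$ for large $Z$.
\end{proof}

We can now prove the theorem. By Lemma \ref{lem:basic}(i) applied with $\lambda=1$, and by \eqref{eq:D},
\[
W(\sigma)-W^{full}\leq C\sum_{\text{cross pairs}}O_{ij}(\sigma).
\]
For $\eps\leq1/2$, Lemmas \ref{lem:loss} and \ref{lem:upper} therefore give
\begin{equation}\label{eq:U}
U(\eps)\leq\sup_{\delta\geq0}\,\{C\eps\delta^\alpha-c\delta\}
\end{equation}
whenever $0<\alpha<1-\theta$, and also for $\alpha=1$ when $\theta=0$. The latter case proves (i).

Let $0<\theta<1$. By \eqref{eq:U}, $U(\eps)\leq C\eps^{1/(1-\alpha)}$ for every $0<\alpha<1-\theta$. For $1-\theta<\alpha<1$, apply Lemma \ref{lem:lower} to a pair that attains $\theta$. Together with Lemma \ref{lem:loss}, it gives $U(\eps)\geq c\eps e^{-\alpha Z}-Ce^{-Z}$ for large $Z$. For small $\eps$, choose $Z$ with $e^{-(1-\alpha)Z}=c\eps/(2C)$. Then $U(\eps)$ is at least a positive constant times $\eps^{1/(1-\alpha)}$. Letting $\alpha$ tend to $1-\theta$ from each side gives the limit in (ii). Since $W(\sigma)\geq V_\lambda(\sigma)$ for all $\sigma$, the function $U$ is nondecreasing, and so it is positive on all of $(0,1)$.

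Let $\theta=1$. The structure in Corollary \ref{cor:gain} gives $U(\eps)\geq c\eps$. The bound $U(\eps)\leq C\eps$ holds because $V_\lambda\leq W^{full}$ and $W$ is bounded. This proves (iii). \qed

\subsection*{Proof of Corollary \ref{cor:gain}}

If no cross pair is compatible, Theorem \ref{thm:sep} shows that every signal of a $\lambda$-optimal structure is supported in one block, where $G=0$. Conversely, let $B$ be a compatible cross pair. Let $\sigma$ report that the state is in $B$ when it is, and reveal the state otherwise. For a generic test $\tau$ and large $n$, the structure $\sigma\otimes\tau^{\otimes n}$ is $\lambda$-optimal and $R_B(\tau^{\otimes n})>0$. Taking $x$ to be the indicator of $B$ and using $G\geq G_\lambda$, we get $W(\sigma\otimes\tau^{\otimes n})>W^{full}$. \qed

\subsection*{Proof of Corollary \ref{cor:large}}

By the theorem of \cite{DP}, a pair $i,j$ is pooled by some $\infty$-optimal structure if and only if $G(\one_i+r\one_j)\geq0$ for all $r>0$. Pairs within a block satisfy this condition and are compatible. If a cross pair satisfies it, then so does $G_\lambda$. Its two slopes are nonzero and hence positive, so $\Phi_{ij}>0$ on $[0,1]$ for every finite $\lambda$.

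Suppose instead that $G(\one_i+r_0\one_j)<0$. For $\lambda\geq2$ and $r\in[r_0,2r_0]$, the choice $y_i=\lambda$, $y_j=\lambda r_0/r$ gives $G_\lambda(\one_i+r\one_j)\leq\lambda G(\one_i+r_0\one_j)$. Elsewhere $G_\lambda\leq G$. So $\Phi_{ij}(1/2)\to-\infty$ as $\lambda\to\infty$. There are finitely many pairs, and Theorem \ref{thm:sep}(i) completes the proof. \qed

\subsection*{Proof of Corollary \ref{cor:irr}}

Any structure more informative than the partition $\mathcal P$ has each signal supported in one block, and so pays $W^{full}$. Thus revealing the block guarantees $W^{full}$. No structure guarantees more, because $\mathcal L_1(\sigma)\subseteq\mathcal L(\sigma)$. For the same reason, every worst-case optimal structure is $1$-optimal. Under the stated ranking, \eqref{eq:slope} and Lemma \ref{lem:basic}(ii) show that $\Phi_{ij}(0)$ and $\Phi_{ij}(1)$ have opposite signs. The pair is incompatible, and Theorem \ref{thm:sep}(i) applies. \qed

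\begin{thebibliography}{99}

\bibitem[Choquet and Deny(1960)]{CD} Choquet, G. and J. Deny (1960) ``Sur l'\'equation de convolution $\mu=\mu*\sigma$,'' \textit{Comptes Rendus de l'Acad\'emie des Sciences}, 250, 799--801.

\bibitem[Dworczak and Pavan(2022)]{DP} Dworczak, P. and A. Pavan (2022) ``Preparing for the worst but hoping for the best: Robust (Bayesian) persuasion,'' \textit{Econometrica}, 90 (5), 2017--2051, and online supplement.

\bibitem[Dwork et al.(2006)]{DMNS} Dwork, C., F. McSherry, K. Nissim, and A. Smith (2006) ``Calibrating noise to sensitivity in private data analysis,'' in \textit{Theory of Cryptography}, 265--284.

\bibitem[Ederer and Min(2022)]{EM} Ederer, F. and W. Min (2022) ``Bayesian persuasion with lie detection,'' NBER working paper.

\bibitem[Farooq et al.(2024)]{FFHT} Farooq, M. U., T. Fritz, E. Haapasalo, and M. Tomamichel (2024) ``Matrix majorization in large samples,'' \textit{IEEE Transactions on Information Theory}, 70 (5), 3118--3144.

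\bibitem[Higashi et al.(2025)]{HOT} Higashi, Y., K. Ozbek, and N. Takeoka (2025) ``Axiomatic foundations of Bayesian persuasion,'' arXiv:2512.23409.

\bibitem[Hu and Weng(2021)]{HW} Hu, J. and X. Weng (2021) ``Robust persuasion of a privately informed receiver,'' \textit{Economic Theory}, 72, 909--953.

\bibitem[Jakobsen(2021)]{Jak} Jakobsen, A. M. (2021) ``An axiomatic model of persuasion,'' \textit{Econometrica}, 89 (5), 2081--2116.

\bibitem[Kamenica and Gentzkow(2011)]{KG} Kamenica, E. and M. Gentzkow (2011) ``Bayesian persuasion,'' \textit{American Economic Review}, 101 (6), 2590--2615.

\bibitem[Kitano and Yanagita(2026a)]{KYa} Kitano, W. and S. Yanagita (2026a) ``An axiomatic model of robust Bayesian persuasion,'' arXiv:2608.14017.

\bibitem[Kitano and Yanagita(2026b)]{KYb} Kitano, W. and S. Yanagita (2026b) ``Acquiring irrelevant information as a commitment,'' arXiv:2608.14173.

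\bibitem[Kosterina(2022)]{Kos} Kosterina, S. (2022) ``Persuasion with unknown beliefs,'' \textit{Theoretical Economics}, 17 (3), 1075--1107.

\bibitem[Moscarini and Smith(2002)]{MS} Moscarini, G. and L. Smith (2002) ``The law of large demand for information,'' \textit{Econometrica}, 70 (6), 2351--2366.

\bibitem[Mu et al.(2021)]{MPST} Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021) ``From Blackwell dominance in large samples to R\'enyi divergences and back again,'' \textit{Econometrica}, 89 (1), 475--506.

\bibitem[P\'olya(1928)]{Pol} P\'olya, G. (1928) ``\"Uber positive Darstellung von Polynomen,'' \textit{Vierteljahrsschrift der Naturforschenden Gesellschaft in Z\"urich}, 73, 141--145.

\bibitem[Pomatto et al.(2020)]{PST} Pomatto, L., P. Strack, and O. Tamuz (2020) ``Stochastic dominance under independent noise,'' \textit{Journal of Political Economy}, 128 (5), 1877--1900.

\bibitem[Ravindran and Cui(2022)]{RC} Ravindran, D. and Z. Cui (2022) ``Competing persuaders in zero-sum games,'' arXiv:2008.08517.

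\end{thebibliography}

\end{document}
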